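# The Minimal Assumption for Limitations on Parallelizing Membership and Equivalence Queries with Applications to Quantum Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning algorithm has query depth $d$ if it submits its queries in $d$ batches, each of which may depend on the answers to the earlier ones. Fischlin proved that, if one-way functions exist, then for every polynomial $d(n)$ some concept class is exactly learnable in depth $d(n)+1$ but not weakly predictable in depth $d(n)$. We show that the same conclusion holds if Boolean circuits are merely hard to learn in the worst case, with membership queries and under the uniform distribution. For efficiently evaluable concepts this assumption is also necessary. Thus either the depth hierarchy is strict at every polynomial level, or one round suffices to predict every such class under every efficiently sampleable distribution. Relative to an oracle, our assumption is strictly weaker than the existence of one-way functions. We also give applications to restricted circuit classes and to quantum learning.

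## 1 Introduction

A basic question about learning is how much interaction it requires. An algorithm with membership and equivalence queries [3] can often ask many of its questions at the same time. The number of rounds it needs, its query depth, measures the part of the interaction that is inherently sequential. Bshouty and Cleve [10] give lower bounds of order $n/\log n$ on the depth of exact learning for read-once and monotone DNF formulas, and Balcázar et al. [6] show that this is the right order for automata with $n$ states. Fischlin [13] separates all consecutive levels. Assuming one-way functions, he constructs for each polynomial $d(n)$ a class of concepts with $n$-bit names that is exactly learnable with $d(n)+1$ rounds of membership queries, although $d(n)$ rounds of membership and equivalence queries do not even permit weak prediction. Round hierarchies have since been found for property testing [11] and for student-teacher computations [20]. We are not aware of a proof of Fischlin's theorem from a weaker assumption.

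In this paper we determine the assumption that the theorem needs. For concept classes that can be evaluated in polynomial time, we show (Theorem 11) that the following statements are equivalent:

- Boolean circuits cannot be learned in polynomial time with membership queries under the uniform distribution.
- Fischlin's separation holds for every polynomial $d(n)\ge 1$.
- Fischlin's separation holds for at least one such $d(n)$.
- Some class cannot be predicted with one round of membership queries under some efficiently sampleable distribution.

The separating classes are explicit and do not depend on any assumption. Unconditionally, saving one round on any one of them yields one-round predictors for all classes.

The separation also becomes stronger in two respects. The lower bound allows arbitrary circuits as equivalence queries, with counterexamples drawn at random. Moreover, in every round but the last, the exact learner asks only $b(n)$ queries instead of $n$, for any efficiently computable $b(n)=\omega(\log n)$. This is optimal, since a round of $O(\log n)$ queries can be merged with the next one by trying all possible answers.

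One-way functions imply that circuits are hard to learn [15,17]. The converse is open, because hardness of learning only says that each algorithm fails on some target, and gives no way to generate such targets. Oliveira and Santhanam [23] derive pseudorandom functions from hardness of learning, but only non-uniformly and for exponential hardness. Xiao [28] separates hardness of PAC learning from non-trivial zero-knowledge by an oracle. In Appendix A we give a simple oracle relative to which our hierarchy is strict and one-way functions do not exist. We stress that our hard targets may depend on the learner, as the definition of predictability allows. Fischlin's proof also gives hardness for random targets, which we do not claim.

As in [13], which builds on Rivest and Yin [26], a concept reveals its name at the end of a chain of pointers. The pointers cannot be chosen independently at random, because the chain may be much longer than the name. Fischlin generates them by iterating a pseudorandom function. We let the name be an arbitrary circuit, and we read the pointers and the labels from its truth table. The length of this table can then be chosen after the learner is fixed. A successful learner must either reach the end of the chain too early or predict the labels without the name. Both events can be observed by someone who holds only the table, and for a random table the learner gains little from either. Hence the learner distinguishes the tables of small circuits from random ones. In other words, it yields a natural property in the sense of Razborov and Rudich [25].

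The opposite direction rests on known results. Carmosino et al. [12] turn natural properties into learning algorithms, Binnendyk et al. [8] extend this to sampleable distributions, and equivalences between learning and distinguishing appear in [23]; see [14] for a survey. We include a proof because we need all queries in a single round. Our contribution is that the depth hierarchy, at each of its levels, is equivalent to these conditions.

We apply the characterization in three ways. First, the hierarchy follows from worst-case assumptions, for instance that graph isomorphism is not in BPP. Second, an analogous dichotomy holds within each of $\mathrm{AC}^0[2]$, $\mathrm{TC}^0$ and $\mathrm{NC}^1$. Third, $d(n)+1$ classical rounds beat $d(n)$ rounds of quantum queries, unless quantum algorithms can learn all circuits.

Section 2 contains the definitions. In Section 3 we construct the classes and prove the separation, and in Section 4 we prove the converse and the main theorem. The applications are in Section 5.

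## 2 Preliminaries

We identify $n$-bit strings with the integers $0,\dots,2^n-1$ and write $\pi_j(y)$ for the $j$-th bit of $y$. Logarithms are to base 2. A function is *negligible* if it is eventually smaller than every inverse polynomial.

### 2.1 Computational Learning Theory

We use the model of [13]. A *concept class* assigns to each *name* $k\in\{0,1\}^n$ a concept $c_k:X_n\to\{0,1\}$, where $X_n$ consists of the strings of some length polynomial in $n$. The class is *evaluable* if $c_k(x)$ can be computed from $k$ and $x$ in polynomial time. Fischlin's classes are evaluable. Without this requirement the problem degenerates, as a class with one very hard concept for each $n$ can be identified without queries and cannot be predicted. A sequence of distributions $\mathcal D_n$ on $X_n$ is *sampleable* if $\mathcal D_n$ is the distribution of $S(1^n,\rho)$ for a polynomial-time algorithm $S$ and a uniform string $\rho$ of polynomial length.

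A *predictor* is a probabilistic polynomial-time algorithm with input $1^n$ that asks queries about an unknown target $c_k$. It has *depth* $d(n)$ if it submits them in at most $d(n)$ rounds, receiving the answers of a round only after submitting all queries of that round. After the last round it gets a *challenge* $z$ drawn from $\mathcal D_n$ and outputs a guess for $c_k(z)$.

A *membership query* $x$ is answered by $c_k(x)$. An *equivalence query* is a Boolean circuit $h$. It is answered by "yes" if $h$ computes $c_k$, and otherwise by an independent, uniformly chosen point at which they differ. For evaluable classes, a lower bound in this model also holds in the model of [13], where hypotheses are names and counterexamples are arbitrary.

A class is *weakly predictable* if, for some polynomial $p$, some predictor is correct with probability at least $1/2+1/p(n)$ for all large $n$ and all $k\in\{0,1\}^n$. It is *strongly predictable* if, for every polynomial $p$, some predictor is correct with probability at least $1-1/p(n)$ for all large $n$ and all $k$. It is *exactly learnable* if a deterministic polynomial-time algorithm with membership queries always outputs a name of the target. Unless we mention a distribution, challenges are uniform.

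### 2.2 Circuits and Natural Properties

The gates of a circuit compute arbitrary functions of at most two bits, including constants. The size of a circuit is the number of its inputs and gates. A *table* is a string $T$ of length $N=2^\ell$ with $\ell\ge1$, viewed as a function of $\ell$ bits. Its *size* is the size of a smallest circuit for this function. For every integer $v$ we write $T[v]$ for the entry at position $v\bmod N$.

Fix a standard encoding of circuits of size $s$ by $O(s\log s)$ bits that allows padding. Each $k\in\{0,1\}^n$ then describes a circuit of size at most $n$, where invalid strings describe the circuit consisting of one input. Let $T_k$ be its truth table. For large $n$, every table of size at most $\sqrt n$ equals $T_k$ for some $k\in\{0,1\}^n$. The class CIRC of all circuits has the concepts $x\mapsto T_k[x]$ on $\{0,1\}^n$.

**Definition 1** *A probabilistic polynomial-time algorithm $R$ is $\delta$-natural at $\ell$ if, for $N=2^\ell$,*

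- *at least half of the tables of length $N$ are accepted by $R$ with probability at least $2/3$, and*
- *every table of length $N$ and size at most $N^\delta$ is rejected by $R$ with probability at least $2/3$.*

*It is a natural property if, for some $\delta>0$, it is $\delta$-natural at all large $\ell$.*

Natural properties break pseudorandom functions [25], and hence, by [15,17], they can be used to invert efficiently computable functions [1]. Together with [19] this gives the following fact; see [8] for the combination. The property is only used as a distinguisher there, so it may be probabilistic.

**Fact 2** *Assume that a natural property exists. Let $S(y,\rho)$ be computable in polynomial time, where $|\rho|$ is a polynomial in $|y|$, and let $p$ be a polynomial. Then there is a probabilistic polynomial-time algorithm $I$ such that, for all sufficiently long $y$ and uniform $\rho$, the pairs*
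$$\big(\rho,\,S(y,\rho)\big)\qquad\text{and}\qquad\big(I(y,S(y,\rho)),\,S(y,\rho)\big)$$
*have statistical distance at most $1/p(|y|)$.*

## 3 Limitations on Parallelizing Queries without Cryptography

In this section we define our classes and show that predicting any of them with one round fewer than the exact learner uses yields a natural property. We treat membership queries first and add equivalence queries afterwards.

### 3.1 Definition and Positive Result

Call a pair of positive integer functions $d=d(n)$ and $b=b(n)$ *admissible* if both are computable in time polynomial in $n$, the function $d$ is polynomially bounded, $b\le n$, and $b=\omega(\log n)$. We assume $d(n)<2^n$, since lowering $d$ at finitely many $n$ harms none of our claims.

The domain consists of the triples $(u,i,j)$ of $n$-bit strings. A triple is a *link point* if $0\le i\le d$ and $1\le j\le n$, and a *data point* otherwise. The link points form a fraction of at most $n2^{-n}$ of the domain.

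Given a table $T$ and a string $\kappa\in\{0,1\}^n$, define the *pointers* $a_0=0^n$, $a_{d+1}=\kappa$, and
$$a_i=T[2(ib+1)]\;T[2(ib+2)]\cdots T[2(ib+b)]\;0^{n-b}\qquad(1\le i\le d).$$
Let
$$c_{T,\kappa}(u,i,j)=\begin{cases}T[2u+1]&\text{if }(u,i,j)\text{ is a data point,}\\ \pi_j(a_{i+1})&\text{if }(u,i,j)\text{ is a link point and }u=a_i,\\ 0&\text{otherwise.}\end{cases}$$
So the even positions of $T$ supply the pointers, and the odd positions label the data points. The string $\kappa$ affects only the link points $(a_d,d,j)$, which we call *key points*.

The class $\mathcal C^{d,b}$ has the concepts $c_k=c_{T_k,k}$. It is evaluable, because a value of $c_k$ requires at most $b+1$ entries of $T_k$.

**Lemma 3** *The class $\mathcal C^{d,b}$ is exactly learnable in depth $d+1$, with $b$ membership queries in each of the first $d$ rounds and $n$ in the last.*

**PROOF.** The learner knows $a_0$. In round $r\le d$ it queries $(a_{r-1},r-1,j)$ for $j=1,\dots,b$ and thereby obtains $a_r$. In round $d+1$ it queries the $n$ key points and obtains $k$. $\square$

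### 3.2 The Lower Bound for Membership Queries

We first show that a small gap between all tables of small size and the average table suffices for a natural property.

**Lemma 4** *Let $t=n^e$ for an integer $e\ge1$, and let $M=M(n)$ be the least power of two with $M\ge128t^5$. Suppose that the functions $w_n:\{0,1\}^M\to[0,\infty)$ satisfy the following for all large $n$.*

1. *A probabilistic polynomial-time algorithm, given $1^n$ and $T$, estimates $w_n(T)$ to within $1/(5t)$ with probability at least $1-2^{-n}$.*
2. *For uniform $T$ we have $\mathrm E[w_n(T)]\le 1/2+1/(4t)$.*
3. *For every $T$ of size at most $\sqrt n$ we have $w_n(T)\ge1/2+1/t$.*

*Then a natural property exists. If condition 3 holds only for infinitely many $n$, then some algorithm is $\delta$-natural at infinitely many $\ell$, for some $\delta>0$.*

**PROOF.** By Markov's inequality, a uniform $T$ satisfies
$$\mathrm{Prob}\Big[w_n(T)>\frac12+\frac1{2t}\Big]\le\frac{1/2+1/(4t)}{1/2+1/(2t)}=1-\frac1{2t+2}.\tag{1}$$

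Given a table of length $N=2^\ell$, the algorithm $R$ sets $\nu=N^{1/(8e)}$. For each integer $n\in[\nu,2\nu]$ it cuts the table into consecutive blocks of length $M(n)$ and estimates $w_n$ on the first $n(2t+2)$ blocks. There are enough blocks for large $N$, since $n(2t+2)M\le1024t^7=O(N^{7/8})$. It accepts if for each such $n$ some estimate is at most $1/2+3/(4t)$. All estimates are accurate with probability $1-o(1)$.

Consider a uniform table. By (1), the probability that for some $n$ all examined blocks have $w_n>1/2+1/(2t)$ is at most $\sum_{n\ge\nu}\exp(-n)=o(1)$. Every other table is accepted when the estimates are accurate.

Now let $\delta=1/(16e)$ and consider a table of size at most $N^\delta=\sqrt\nu$. A block arises by fixing inputs, so its size is at most $\sqrt\nu\le\sqrt n$. If condition 3 holds for at least one $n\in[\nu,2\nu]$, then all accurate estimates for this $n$ are at least $1/2+4/(5t)$, and $R$ rejects. This proves the first assertion. The second follows because the intervals $[\nu,2\nu]$ cover all large integers as $\ell$ varies. $\square$

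**Lemma 5** *Let $d,b$ be admissible. If $\mathcal C^{d,b}$ is weakly predictable with membership queries in depth $d$, then a natural property exists.*

The difficulty is that we are given a table but no circuit for it, so we cannot answer queries at the key points. We answer them with zeros and count any such query as a success of the learner. For a random table this generosity costs almost nothing.

**PROOF.** Let $L$ be the predictor. Choose $t=n^e$ such that, for large $n$, both $d$ and the running time of $L$ are at most $t$, and $L$ is correct with probability at least $1/2+1/t$ on every target. By stopping $L$ when necessary, we may assume that it respects the bounds $t$ and $d$ whatever answers it receives. Let $M$ be as in Lemma 4.

For a table $T$ of length $M$, the *real run* is the run of $L$ with oracle $c_{T,0^n}$ and a uniform challenge $z$. We say that $L$ *scores* if it queries a key point, or $z$ is a link point, or its guess equals $c_{T,0^n}(z)$. Let $w_n(T)$ be the probability that $L$ scores. Given $T$, we can repeat this experiment in polynomial time, so condition 1 of Lemma 4 holds.

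For condition 3, let $T$ have size at most $\sqrt n$, so that $T=T_k$ for some $k\in\{0,1\}^n$. Compare the real run with the run on the target $c_k=c_{T,k}$ that uses the same coins and challenge. If no key point is queried, the runs coincide. If in addition $z$ is a data point, then $c_{T,0^n}(z)=c_k(z)$. Hence $L$ scores whenever it predicts $c_k(z)$ correctly, and $w_n(T)\ge1/2+1/t$.

For condition 2, let $T$ be uniform. Since $db\le M/2$, the positions that define $a_1,\dots,a_d$ are distinct. These pointers are therefore independent of each other and of the odd positions, and each is uniform over $2^b$ values. Call a link point $(a_i,i,j)$ *premature in round $r$* if $i\ge r$. In the *ideal run* we answer round $r$ according to $c_{T,0^n}$, except that all link points $(u,i,j)$ with $i\ge r$ get the answer 0. The real and ideal oracles of a round differ only at premature points.

**Claim 6** *In the ideal run, the state of $L$ before it receives the answers of round $r$ is independent of $a_r,\dots,a_d$. The ideal run contains a premature query with probability at most $t2^{-b}$.*

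**PROOF.** The ideal oracle of round $r'$ depends only on the odd positions and on $a_1,\dots,a_{r'}$. Applying this to all $r'<r$ gives the first statement. Consequently, a query $(u,i,j)$ in round $r$ with $r\le i\le d$ satisfies $u=a_i$ with probability at most $2^{-b}$. There are at most $t$ queries. $\square$

If the ideal run has no premature query, then it coincides with the real run. In this case no key point is queried, because key points are premature in all of the rounds $1,\dots,d$.

It remains to bound the probability of a correct guess in the ideal run, given that $z=(u,i,j)$ is a data point. For large $n$, the position $2u+1\bmod M$ is uniform among the $M/2$ odd positions. It has therefore been read by a query with probability at most $2t/M$. Otherwise its entry is a fair coin that is independent of the guess. Altogether,
$$\mathrm E[w_n(T)]\le t2^{-b}+n2^{-n}+\frac{2t}M+\frac12\le\frac12+\frac1{4t}$$
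for large $n$, since $2^{-b}$ is negligible. Lemma 4 completes the proof. $\square$

### 3.3 The Lower Bound for Membership and Equivalence Queries

We remove equivalence queries by Angluin's sampling technique [3]. The following version preserves the depth and works for every class.

**Lemma 7** *Let $L$ be a predictor with membership and equivalence queries, of depth $d$ and running time at most a polynomial $t$. There is a predictor $L'$ of depth $d$ with membership queries only whose error probability, on every target, exceeds that of $L$ by at most $1/(2t)$.*

**PROOF.** The predictor $L'$ simulates $L$. It replaces each equivalence query $h$ by $m=2t^2$ uniform membership queries in the same round, and returns the first of these points at which $h$ is wrong. If some $h$ is right on its whole sample, then $L'$ ends the simulation and answers the challenge $z$ by $h(z)$.

A returned point is a uniform counterexample. We can thus couple the two predictors, by letting the teacher of $L$ inspect the same sample before it looks for a counterexample elsewhere. Then $L'$ errs only if $L$ errs, or if some query $h$ of $L$ is right on its sample and wrong at $z$. For a query with error rate $\theta$, the latter has probability $(1-\theta)^m\theta\le1/m$. Summing over at most $t$ queries gives $1/(2t)$. $\square$

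Lemmas 3, 5 and 7 yield:

**Theorem 8** *If no natural property exists, then for all admissible $d,b$ the evaluable class $\mathcal C^{d,b}$ is exactly learnable with membership queries in depth $d+1$, but is not weakly predictable with membership and equivalence queries in depth $d$ under the uniform distribution.*

## 4 Necessity of the Assumption

In this section we show that a natural property makes all rounds but one superfluous, and we derive the main theorem.

### 4.1 Prediction in One Round

The next lemma is the algorithm of Carmosino et al. [12], which combines the generator of Nisan and Wigderson [22] with the XOR lemma. For the latter we use a second-moment variant of Levin's argument [21]. Its use in learning goes back to Boneh and Lipton [9].

**Lemma 9** *Let $R$ be a probabilistic polynomial-time algorithm and $\delta>0$. There is a predictor with one round of membership queries that, given $r\le s$ and $\epsilon\in(0,1/2)$, runs in time polynomial in $s/\epsilon$ and satisfies the following. If $s/\epsilon$ is sufficiently large and $R$ is $\delta$-natural at $\ell=\lceil(4/\delta)\log(s/\epsilon)\rceil$, then it predicts every $f:\{0,1\}^r\to\{0,1\}$ of size at most $s$ with error probability at most $\epsilon$.*

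**PROOF.** Put
$$N=2^\ell,\qquad\gamma=\frac1{3N},\qquad\eta=\frac\epsilon{72},\qquad K=\Big\lceil\frac{2\ell+4}\eta\Big\rceil,\qquad m=Kr,$$
and let $F(x_1,\dots,x_K)=f(x_1)\oplus\dots\oplus f(x_K)$.

*Step 1: tables of small size.* Let $q$ be a power of two with $m\le q<2m$, and fix a set $A$ of $m$ elements of $\mathrm{GF}(q)$. For $v\in\{0,1\}^\ell$ let
$$P_v(\xi)=\sum_{i=1}^{\ell}\pi_i(v)\xi^{i-1},\qquad S_v=\{(\xi,P_v(\xi)):\xi\in A\}.$$
Distinct sets $S_u,S_v$ share fewer than $\ell$ elements. For a string $\rho$ indexed by $A\times\mathrm{GF}(q)$, define a table of length $N$ by $G_\rho[v]=F(\rho|_{S_v})$.

For fixed $\xi$, the bits of $P_v(\xi)$ are parities of bits of $v$. For fixed $\rho$, each of the $m$ bits of $\rho|_{S_v}$ is then found by a lookup among $q$ constants. So $G_\rho$ has size
$$O\big(m(\ell+q)\log q+Ks\big)=O\big((s/\epsilon)^3\ell^6\big),$$
which is at most $N^\delta$ for large $s/\epsilon$. By majority vote we raise the probabilities $2/3$ in Definition 1 to $9/10$. Then $R$ accepts a uniform table with probability at least $9/20$, and each $G_\rho$ with probability at most $1/10$.

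*Step 2: a weak hypothesis for $F$.* Let $p_v$ be the probability that $R$ accepts
$$G_\rho[0],\dots,G_\rho[v-1],\ y_v,\dots,y_{N-1}\tag{2}$$
for uniform $\rho$ and uniform bits $y_i$. Then $p_0-p_N\ge1/3$. Choose uniformly an index $v<N$, the bits $y_i$, and the part of $\rho$ outside $S_v$. These choices define a randomized procedure $H$. On input $x\in\{0,1\}^m$ it sets $\rho|_{S_v}=x$ and runs $R$ on (2). It outputs $y_v$ if $R$ rejects, and $1-y_v$ otherwise.

For given $v$, the algorithm $R$ accepts with probability $p_{v+1}$ conditioned on $y_v=F(x)$, and with probability $2p_v-p_{v+1}$ conditioned on $y_v\ne F(x)$. So $H(x)=F(x)$ with probability $1/2+p_v-p_{v+1}$.

From now on we write the values of $f$, $F$ and $H$ as $\pm1$, so that $F$ is a product. The correlation $\mathrm E[H(x)F(x)]$ is at most 1, and its average over our choices is at least $2\gamma$. With probability at least $\gamma$ it is therefore at least $\gamma$. Assume that this is the case.

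For $u<v$, the string $\rho|_{S_u}$ takes fewer than $N$ values as $x$ varies. Hence at most $KN^2$ membership queries, determined by our choices alone, allow us to run $H$ on every input.

*Step 3: a good hypothesis for $f$.* For uniform $x_1,\dots,x_K$ let
$$\Phi_j=\mathrm E[HF\mid x_1,\dots,x_j],\qquad V_j=\mathrm E[\Phi_j^2].$$
We have $\gamma^2\le V_0\le\dots\le V_K\le1$ and $(1+\eta)^K\ge16N^2>\gamma^{-2}$. Thus $V_j\le(1+\eta)V_{j-1}$ for some $j\ge1$.

Let $\Delta$ be the variance of $\Phi_j$ given the prefix $x_1,\dots,x_{j-1}$. Then $\mathrm E[\Delta]=V_j-V_{j-1}\le\eta V_{j-1}$. The variable $\Phi_{j-1}^2-\Delta/(2\eta)$ is at most 1 and has expectation at least $\gamma^2/2$. Consequently it is at least $\gamma^2/4$ with probability at least $\gamma^2/4$. For such a prefix,
$$|\Phi_{j-1}|\ge\gamma/2\qquad\text{and}\qquad\Delta\le2\eta\,\Phi_{j-1}^2 .$$
By Chebyshev's inequality, $|\Phi_j-\Phi_{j-1}|\le|\Phi_{j-1}|/2$ for all but a fraction $8\eta$ of the values of $x_j$. Define
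$$\psi(x)=\mathrm E\big[H(x_1,\dots,x_{j-1},x,x_{j+1},\dots,x_K)\,f(x_{j+1})\cdots f(x_K)\big],$$
where the expectation is over the suffix $x_{j+1},\dots,x_K$ and the run of $H$. Let $\sigma=\operatorname{sign}(\Phi_{j-1})f(x_1)\cdots f(x_{j-1})$. We have shown that $\sigma\psi(x)f(x)\ge\gamma/4$ for all but a fraction $8\eta$ of the points $x$.

The algorithm guesses $j$, the prefix and $\sigma$ uniformly. It draws $\lceil32\gamma^{-2}\ln(1/\eta)\rceil$ uniform suffixes and queries $f$ on their components. The resulting *candidate* is the randomized hypothesis that, on input $x$, estimates $\sigma\psi(x)$ from these suffixes, using independent runs of $H$, and outputs the sign.

If the guesses are right, Hoeffding's inequality bounds the expected error of the candidate by $9\eta$. With probability at least $1/2$ over the suffixes, its error is then at most $18\eta=\epsilon/4$.

*Step 4: selection.* Steps 2 and 3 produce a candidate of error at most $\epsilon/4$ with probability at least $\gamma^3/(16K)$. Among $\lceil16K\gamma^{-3}\ln(4/\epsilon)\rceil$ independent candidates there is such a one, except with probability $\epsilon/4$. Using polynomially many further uniform queries, we estimate all errors to within $\epsilon/8$, again except with probability $\epsilon/4$. The candidate with the best estimate then has error at most $\epsilon/2$, and we use it to answer the challenge. The total error probability is at most $\epsilon$.

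All queried points are determined by coin tosses alone, so they can be submitted in one round. $\square$

To pass to other distributions we invert the sampler, following Binnendyk et al. [8].

**Lemma 10** *If a natural property exists, then every evaluable class is strongly predictable with membership queries in depth 1 under every sampleable distribution.*

**PROOF.** Let $S$ be the sampler and $p$ a polynomial. The functions $f(\rho)=c_k(S(1^n,\rho))$ have size bounded by a fixed polynomial, and a query to $f$ is a query to $c_k$. Apply Lemma 9 to $f$ with error $1/(2p(n))$, and let $I$ be the inverter of Fact 2 for distance $1/(2p(n))$. On challenge $z$, output the prediction for $f$ at $I(1^n,z)$.

Consider the event that the prediction at the first component of a pair differs from the value of $c_k$ at the second. It has probability at most $1/(2p(n))$ for the pair $(\rho,S(1^n,\rho))$, and hence at most $1/p(n)$ for the pair $(I(1^n,z),z)$. $\square$

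### 4.2 The Characterization

We can now prove the main theorem.

**Theorem 11** *The following statements are equivalent.*

- *(a) CIRC is not strongly predictable with membership queries, in any depth, under the uniform distribution.*
- *(b) No natural property exists.*
- *(c) For all admissible $d,b$, the class $\mathcal C^{d,b}$ is exactly learnable with membership queries in depth $d+1$, but not weakly predictable with membership and equivalence queries in depth $d$ under the uniform distribution.*
- *(d) For some $d(n)\ge1$, some evaluable class is exactly learnable in depth $d+1$, but not weakly predictable with membership queries in depth $d$ under some sampleable distribution.*
- *(e) Some evaluable class is not strongly predictable with membership queries in depth 1 under some sampleable distribution.*

**PROOF.** Theorem 8 shows that (b) implies (c). It is immediate that (c) implies (d), and that each of (a) and (d) implies (e). By Lemma 10, (e) implies (b).

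It remains to show that (b) implies (a). Suppose that CIRC has a predictor with running time at most $t=n^e$ and success probability at least $1/2+1/t$ for large $n$. For a table $T$ of length $M$, let $w_n(T)$ be its success probability on the function $x\mapsto T[x]$, with the time bound enforced. Conditions 1 and 3 of Lemma 4 hold as before. For uniform $T$, the entry of the challenge has been read with probability at most $t/M$, so $\mathrm E[w_n(T)]\le1/2+t/M$. Thus condition 2 holds too, and a natural property exists. $\square$

Since one-way functions imply (a), Theorem 11 contains Theorem 10 of [13].

Fischlin observes that his lower bound even excludes predictors that succeed for infinitely many $n$. Ours does so under the corresponding form of (a), namely that no predictor for CIRC has error at most $1/4$ on all targets for infinitely many $n$. Indeed, suppose that a predictor of depth $d$ for $\mathcal C^{d,b}$ succeeds infinitely often. The proofs of Lemmas 5 and 7, with the second part of Lemma 4, give an algorithm that is $\delta$-natural at infinitely many $\ell$. Apply Lemma 9 with $s=2n$ and $\epsilon=1/4$. As $\lceil(4/\delta)\log(8n)\rceil$ takes every large integer value, we obtain a predictor for CIRC that succeeds infinitely often.

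## 5 Applications to Worst-Case Assumptions, Restricted Circuits and Quantum Learning

### 5.1 Worst-Case Assumptions

Applebaum, Barak and Xiao [4] observe that non-trivial zero-knowledge implies hardness of learning, and Hirahara [18] relates natural properties to the approximation of circuit size. Through Theorem 11 both results apply to the depth hierarchy.

**Corollary 12** *Statement (c) of Theorem 11 holds if some language outside BPP has a statistical zero-knowledge proof, and in particular if graph isomorphism is not in BPP. Moreover, (c) fails if and only if, for some $\zeta>0$, the size of a given table of length $N$ can be approximated within a factor $N^{1-\zeta}$ in probabilistic polynomial time.*

**PROOF.** If (c) fails, then a natural property exists and Fact 2 applies. Ostrovsky and Wigderson [24] show that, if all such functions $S(y,\cdot)$ can be inverted efficiently for all long $y$, then every language with a statistical zero-knowledge proof is in BPP. Graph isomorphism has such a proof [16].

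For the second statement we recall the argument of [18]. Given a natural property and a table $T$, run the predictor of Lemma 9 on $T$ with $s=1/\epsilon=\lceil N^{2\zeta}\rceil$ and randomly fixed coins. For small $\zeta$ this gives a circuit of size at most $\sqrt N$. If it errs on at most $3\epsilon N$ entries, then correcting these entries shows that $T$ has size at most $N^{1-\zeta}$, and we output this number. Otherwise we output $N$. The first case occurs with probability at least $2/3$ if $T$ has size at most $s$, so we obtain the required approximation.

Conversely, an approximation algorithm distinguishes the tables of size at most $N^{\zeta/2}$ from those of size $\Omega(N/\log N)$, which form the majority. It thus gives a natural property. $\square$

### 5.2 Restricted Circuit Classes

No general construction of pseudorandom functions in small depth from one-way functions is known (see [23]). Our construction, in contrast, preserves the complexity of the concepts.

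Let $\mathcal K$ be one of $\mathrm{AC}^0[2]$, $\mathrm{TC}^0$ and $\mathrm{NC}^1$. The $\mathcal K$-circuits are, respectively, the constant-depth circuits with AND, OR, NOT and parity gates, the constant-depth threshold circuits, and the formulas. Their size also counts wires. A concept class *lies in* $\mathcal K$ if a $\mathcal K$-circuit for $c_k$ can be computed from $k$ in polynomial time, with one depth bound for all $k$ in the first two cases.

**Theorem 13** *Under the uniform distribution, exactly one of the following holds.*

- *Every class in $\mathcal K$ is strongly predictable with membership queries in query depth 1.*
- *For every polynomial $d\ge1$, some class in $\mathcal K$ is exactly learnable in query depth $d+1$, but not weakly predictable with membership and equivalence queries in query depth $d$.*

**PROOF.** The statements exclude each other. Suppose that a class $\mathcal B$ in $\mathcal K$ violates the first. For $f\in\mathcal B$, the tables $G_\rho$ of Lemma 9 are computed by a layer of parities, a layer of lookups written as DNF formulas, copies of $f$, and a final parity. They therefore have $\mathcal K$-circuits of size $(s\ell/\epsilon)^{O(1)}$. In the first two cases their depth is bounded by a constant $D$.

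Now let the word "circuit", in Definition 1 and in the encoding of names, mean a $\mathcal K$-circuit of depth at most $D$, or a formula in the third case. Lemma 9 remains valid for $f\in\mathcal B$, with a larger constant in the choice of $\ell$. So no natural property exists in this sense. Section 3 uses only that circuits have short encodings, can be evaluated efficiently, and do not grow when inputs are fixed. Hence Theorem 8 holds for the modified class $\mathcal C^{d,b}$.

This class lies in $\mathcal K$. Given $k$, we can compute all pointers. The set of link points and the set of positive link points are each described by a DNF formula with at most $(d+1)n$ terms. On data points, the concept is the circuit named by $k$ applied to some bits of $u$ and the constant 1. $\square$

### 5.3 Quantum Learning

In each round, a *quantum predictor* applies the map $|x,y\rangle\mapsto|x,y\oplus c_k(x)\rangle$ to polynomially many pairs of registers at once. Its equivalence queries and its challenge are classical. Quantum natural properties, studied by Arunachalam et al. [5], are defined by allowing $R$ in Definition 1 to be a quantum algorithm.

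We need the hybrid argument of Bennett et al. [7], in its form for parallel queries (cf. [2]). Unruh [27] uses arguments of this kind to show that iterating a random oracle is sequential.

**Fact 14** *Consider two runs of a quantum algorithm with $d$ rounds, which use the oracles $g_r$ and $g'_r$, respectively, in round $r$. Let $\mu_r$ be the probability that measuring the query registers of the first run just before round $r$ shows a point at which $g_r$ and $g'_r$ differ. Then, for any measurement at any time, the probabilities of an event in the two runs differ by at most $2\sum_{r=1}^d\sqrt{\mu_r}$.*

**Theorem 15** *Under the uniform distribution, exactly one of the following holds.*

- *Every evaluable class is strongly predictable by a quantum algorithm with one round of classical membership queries.*
- *For all admissible $d,b$, the class $\mathcal C^{d,b}$ is not weakly predictable by a quantum predictor with membership and equivalence queries in depth $d$.*

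**PROOF.** The statements exclude each other. Suppose that a predictor $L$ violates the second. The proof of Lemma 7 applies unchanged, so we may assume that $L$ asks only membership queries. Choose $t$ and $M$, and define the real and ideal runs, as in Lemma 5.

In the real run for $T$, let $\alpha(T)$ be the probability that $z$ is a link point or the guess equals $c_{T,0^n}(z)$. Let $\mu_r(T)$ be the probability that measuring the query registers before round $r$ shows a key point. Put
$$w_n(T)=\alpha(T)+2\sum_{r=1}^d\sqrt{\mu_r(T)} .$$
A quantum algorithm that holds $T$ can estimate $\alpha(T)$ to within $1/(10t)$ and each $\mu_r(T)$ to within $(20dt)^{-2}$ by repeated runs. This gives condition 1 of Lemma 4 with a quantum estimator. Condition 3 follows from Fact 14, because for $T=T_k$ the oracles $c_{T,0^n}$ and $c_k$ differ only at key points.

For condition 2, let $T$ be uniform and $\beta=t2^{-b}$. As in Claim 6, the state of the ideal run before round $r$ is independent of $a_r,\dots,a_d$. Measuring it thus shows a premature point with probability at most $\beta$, on average over $T$. Apply Fact 14 with the ideal run as the first run. Since key points are premature and the square root is concave,
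$$\mathrm E[\mu_r(T)]\le\beta+2d\sqrt\beta .$$
By concavity again, $\mathrm E\big[2\sum_r\sqrt{\mu_r(T)}\big]$ is negligible.

To bound $\mathrm E[\alpha(T)]$, let $\mu_{r,v}(T)$ be the probability that measuring the real run before round $r$ shows a data point labeled by position $v$ of $T$. Then $\sum_v\mu_{r,v}(T)\le t$. Fix a data point $z$ as the challenge, let $v$ be its position, and let $T'$ be $T$ with this entry flipped. The correct guesses for $T$ and $T'$ are opposite. By Fact 14, the two success probabilities therefore sum to at most $1+2\sum_r\sqrt{\mu_{r,v}(T)}$. Averaging over $T$ and $z$, where $v$ is uniform among $M/2$ positions, we get
$$\mathrm E[\alpha(T)]\le n2^{-n}+\frac12+d\sqrt{\frac{2t}M}\le n2^{-n}+\frac12+\frac1{8t}.$$

So condition 2 holds, and the proof of Lemma 4 yields a quantum natural property $R$. The predictor of Lemma 9 uses $R$ only through independent runs on classical tables. It therefore works with this $R$ and establishes the first statement. $\square$

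Theorem 13 increases the circuit depth by a constant. We leave open whether the dichotomy holds for a fixed depth, for instance for circuits of depth three.

## A Separating the Hierarchy from One-Way Functions

In this appendix algorithms and circuits have access to an oracle, and the size of a circuit also counts its wires. The proofs of Theorem 8 and Lemma 9 remain valid in this setting. As usual, a one-way function must be computable by a uniform polynomial-time algorithm. The idea is to hide a random function behind a secret string, which a circuit can contain but an algorithm cannot find.

**Proposition 16** *There is an oracle relative to which statement (c) of Theorem 11 holds and one-way functions do not exist.*

**PROOF.** For each $m$ choose a string $\kappa_m\in\{0,1\}^m$ and a function $g_m:\{0,1\}^m\to\{0,1\}$, uniformly and independently. For $\kappa,x\in\{0,1\}^m$ let $O(\kappa,x)=g_m(x)$ if $\kappa=\kappa_m$, and $O(\kappa,x)=0$ otherwise. The oracle consists of $O$ and a fixed PSPACE-complete set. We show that both assertions hold with probability 1. Since there are countably many clocked polynomial-time machines, it suffices to consider one machine at a time.

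The function $g_m$ has an oracle circuit of size $O(m)$. If a natural property exists, Lemma 9 gives a predictor for $g_m$ with error at most $1/(2m)$ for all large $m$. Then $m$ independent copies of this predictor are all correct with probability at least $1/2$.

Now fix any predictor, and average over the oracle. Except with probability $\mathrm{poly}(m)2^{-m}$, no copy asks $O$ a query with first component $\kappa_m$, and the $m$ challenges are distinct and differ from all membership queries. Apart from these events, the labels of the challenges are fresh random bits. So all copies are correct with probability at most $\mathrm{poly}(m)2^{-m}$. By Markov's inequality and the Borel–Cantelli lemma, for almost every oracle this probability is below $1/2$ for all large $m$. Hence no natural property exists, and Theorem 8 gives (c).

Next let $f^O$ be computed by an oracle machine in polynomial time $t(n)$. Put $m_0=\lceil\log(n^3t(n))\rceil$, and let $O'$ be $O$ with all answers for $m>m_0$ replaced by 0. For fixed $x\in\{0,1\}^n$, the computation with $O'$ is independent of the strings $\kappa_m$ with $m>m_0$. It hits one of them with probability at most $t(n)2^{-m_0}\le n^{-3}$. By Markov's inequality and the Borel–Cantelli lemma, for almost every oracle and all large $n$, the functions $f^O$ and $f^{O'}$ differ on at most a fraction $1/n$ of the inputs.

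An inverter can read all of $O'$ with polynomially many queries. With the PSPACE-complete set it can then sample a preimage $x'$ of a given value under $f^{O'}$, uniformly up to an exponentially small error. If this value is $f^{O'}(x)$ for a uniform $x$, then $x'$ is itself almost uniform. So with probability at least $1-3/n$ we have
$$f^O(x')=f^{O'}(x')=f^{O'}(x)=f^O(x),$$
and $f^O$ is not one-way. $\square$
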